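\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Scaling Laws Across Feature Distributions:\\ Multiple and Kernel Regression without Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test loss of large language models follows a power law in model size and in data size. For multiple regression with an $m$-dimensional sketch, Gaussian features and covariance eigenvalues of order $i^{-a}$, one-pass SGD is known to have reducible error $\Theta(m^{-(a-1)}+T^{-(a-1)/a})$, where $T$ is the effective sample size. The Gaussian assumption excludes every bounded kernel, as well as sparse and heavy-tailed data. We extend the law to features that have only a finite second moment, clipping the step on large inputs when necessary. The error is governed by one explicit curve, built from the covariance and a clipped covariance. This yields a necessary and sufficient condition for the Gaussian law. The condition holds for every bounded kernel with a power-law spectrum, with no change to the algorithm. We also determine all the other laws that can occur: some feature distribution with the given covariance has error $\Theta(m^{-\mu}+T^{-\beta})$ if and only if $0<a\beta\le\mu\le a-1$. Finally, for each feature distribution, the same curve is the minimax error up to a constant when the noise variance may grow with the squared feature norm.
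\end{abstract}

\section{Introduction}

The training of large language models is planned with scaling laws, which predict the test loss as a power of the number of parameters and of the number of samples~\cite{kmh20,hbm22}. Sketched regression is one of the few models in which such a law can be proved. Lin, Wu, Kakade, Bartlett and Lee~\cite{lwk24} did so for scalar labels. Chen, Guo, Li, Liang, Shi and Song~\cite[Theorem 4.6]{cgl25} carried the result over to vector labels. For Gaussian features with covariance eigenvalues $\lambda_i=\Theta(i^{-a})$ and an isotropic prior, SGD with initial step $\gamma$ on $n$ samples has expected loss
\begin{align}\label{eq:old}
\sigma^2+\Theta(m^{-(a-1)})+\Theta((\gamma T)^{-(a-1)/a}),\qquad T=\Theta(n/\log n).
\end{align}

The kernel version in~\cite{cgl25} requires the feature map to have a Gaussian distribution. A nontrivial Gaussian vector is unbounded, so this rules out the Laplace kernel, the Mat\'ern kernels and neural tangent kernels on the sphere. Relaxing Gaussianity is listed as an open direction in~\cite{lwk24}. We therefore ask:
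\begin{center}
{\it Which feature distributions obey the law~\eqref{eq:old}, and which laws can the others obey?}
\end{center}

Let $G$ be the feature covariance and let $g(x)$ be the initial step used on the input $x$. Plain SGD has $g\equiv\gamma$. The clipped rule $g(x)=\min\{\gamma,1/(32\|x\|^2)\}$ is stable for every distribution. Our answer is stated in terms of
\[
S:=\E[g(x)xx^\top],\qquad \Psi(t):=\tr[G(I+tS)^{-1}].
\]
We prove the following.
\begin{itemize}
\item Upper and lower error bounds in terms of $\Psi$, assuming no moment of $x$ beyond the second (Theorem~\ref{thm:bounds}). If $S$ has eigenvalues of order $i^{-\alpha}$ and $\Psi(t)$ has order $t^{-\beta}$, the reducible error is $\Theta(m^{-\alpha\beta}+T^{-\beta})$ (Theorem~\ref{thm:main}). The law~\eqref{eq:old} is the case $\alpha=a$, $\beta=1-1/a$.
\item The law~\eqref{eq:old} holds if and only if $\Psi(t)=O(t^{-(a-1)/a})$. The exponent pairs compatible with a given covariance form a triangle, and the Gaussian pair is its best vertex (Theorem~\ref{thm:exponents}).
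\item For each feature distribution, $\Psi(n)$ is the minimax error over a natural class of noise distributions, and clipped SGD attains it (Theorem~\ref{thm:optimal}).
\item The law~\eqref{eq:old} holds for plain SGD with every bounded kernel whose eigenvalues are $\Theta(i^{-a})$. It holds for clipped SGD under a small-ball condition, even with infinite fourth moments (Corollary~\ref{cor:kernel}).
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} sets up the model and the algorithm. Section~\ref{sec:main} states the results. Sections~\ref{sec:approx}, \ref{sec:bias} and~\ref{sec:excess} treat the approximation, bias and excess errors. Section~\ref{sec:exp} classifies the exponents and proves optimality. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Scaling Laws}

The closest results are those of~\cite{lwk24,cgl25}. Both state upper bounds under the hypercontractivity condition $\E[xx^\top Axx^\top]\preceq C\tr[GA]G$ for all $A\succeq0$, and both use Gaussianity for the matching lower bounds. Bounded features need not be hypercontractive. For Gaussian features, \cite{lwk24} also treats anisotropic priors and shows that averaging removes the factor $\log n$.

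Other work studies compute-optimal phases~\cite{ppxp24}, data reuse~\cite{lwb25}, learning-rate schedules~\cite{lch25} and batch-size schedules~\cite{czz26}, under Gaussian or fourth-moment conditions. Particular non-Gaussian models have also been solved. Hutter~\cite{hut21} derived power laws for Zipf-distributed discrete features, and our examples are weighted versions of his. Colomban, Bach and Schaipp~\cite{cbs26} computed the asymptotic risk of SGD schedules for discretely distributed features. Sous and Winer~\cite{sw26} showed that rare coordinates change the data exponent of sketched least squares when the coordinates are independent and sparse. To our knowledge, no earlier work characterizes the distributions that obey~\eqref{eq:old}, or the exponent pairs that can occur.

\subsection{Regression Problems}

Upper bounds for SGD with bounded kernels and random features appear in~\cite{db16,crr18}. Matching instance-wise bounds are known under upper and lower fourth-moment conditions~\cite{zwb23,wzb22,zlg26}.

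Several of our ingredients come from this literature. Our stability condition is a weighted form of the one of Bach and Moulines~\cite{bm13}. The clipped rule is a variant of the normalized least-mean-squares rule~\cite{nn67}. Bounding the iterate covariance crudely and then reinserting the bound follows~\cite{jkk17,zwb23}. Splitting the spectrum into a head and a tail follows~\cite{bllt20,lwk24}. Trace functionals like $\Psi$, and lower bounds by a Gaussian prior and Jensen's inequality, appear in~\cite{mou22,pwx24}.

The new difficulty is that SGD trains under the covariance $S$ and is tested under $G$. These two operators need not commute or be comparable, and the sketch makes the model misspecified. We handle this with a bound in the semidefinite order (Lemma~\ref{lem:cov}) and a comparison that removes the sketch (Lemma~\ref{lem:transfer}).

\section{Preliminaries}\label{sec:prelim}

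Section~\ref{sec:notation} fixes notation and Section~\ref{sec:tools} collects facts on Gaussian matrices. Section~\ref{sec:model} defines the regression problems and Section~\ref{sec:sgd} defines the algorithm.

\subsection{Notations}\label{sec:notation}

Features lie in $\cH=\ell^2$, which contains each $\R^d$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, and $\preceq$ for the semidefinite order. The positive constants $c,C$ may change from line to line.

The sketch $R$ has $m$ rows and i.i.d.\ $\N(0,1/m)$ entries, and is independent of everything else. Its distribution is the same in every orthonormal basis. The products $Rx$ and $RX$, for $x\in\cH$ and Hilbert--Schmidt $X$, are mean-square limits. \emph{With high probability} means with probability at least $1-e^{-cm}$ over $R$. Expectations are conditional on $R$ unless written $\E_R$.

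\subsection{Useful Lemmas}\label{sec:tools}

\begin{lemma}[Gaussian sketches]\label{lem:gauss}
Fix a Hilbert--Schmidt operator $X$ and a vector $x$.
\begin{itemize}
\item Part 1. With probability at least $1-e^{-m/8}$, $\|RX\|_F^2\le2\|X\|_F^2$.
\item Part 2. For $j\in\{1,2\}$, $\E_R(\|Rx\|^2-2\|x\|^2)_+^j\le32e^{-m/8}\|x\|^{2j}$.
\item Part 3. Let $R'$ consist of $\lfloor m/16\rfloor$ fixed columns of $R$, and $R''$ of $9m$ fixed columns. With high probability, $R'^\top R'\succeq I/4$ and $R''R''^\top\succeq I$.
\item Part 4. With high probability, $\big|\|(RX)^\top v\|-\|X\|_F/\sqrt m\big|\le C\|X\|$ for all unit $v\in\R^m$.
\end{itemize}
\end{lemma}
\begin{proof}
If $Y\sim\chi_m^2/m$, then $\E e^{m(Y-2)/4}=(2/e)^{m/2}\le e^{-m/8}$. The ratio $\|RX\|_F^2/\|X\|_F^2$ is a convex combination of copies of $Y$, so Jensen's and Markov's inequalities give Part 1. Part 2 follows from $u_+^j\le32e^{mu/4}$.

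By~\cite[Theorem II.13]{ds01}, an $N\times k$ standard Gaussian matrix with $N\ge k$ has least singular value at least $\sqrt N-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$. This gives Part 3.

Let $w$ be a standard Gaussian vector. The two-sided Chevet inequality~\cite[Section 11.2]{ver18} gives
\[
\E_R\sup_{\|v\|=1}\big|\|(RX)^\top v\|-\E\|X^\top w\|/\sqrt m\big|\le C\|X\|.
\]
The supremum is $\|X\|$-Lipschitz in $R$, and $|\E\|X^\top w\|-\|X\|_F|\le\|X\|$. Gaussian concentration now gives Part 4.
\end{proof}

\subsection{Multiple Regression and Kernel Regression}\label{sec:model}

We keep the well-specified model and the isotropic prior of~\cite{cgl25}.

\begin{definition}[Multiple regression with sketching]\label{def:model}
Let $(x,\xi)\in\cH\times\R^p$ be random and let $y=W^{*\top}x+\xi$, where
\begin{itemize}
\item $G:=\E[xx^\top]$ has finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$;
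\item $\E[\xi\mid x]=0$ and $\sigma^2:=\E\|\xi\|^2<\infty$;
\item $W^*$ is independent of all features and noises, and $\E[W^*W^{*\top}]=I$.
\end{itemize}
Put $z:=Rx$. The loss of $V\in\R^{m\times p}$ is $\loss_R(V):=\E_{x,\xi}\|V^\top z-y\|^2$.
\end{definition}

Kernel regression is the case $x=\phi(u)$, where $\phi$ is a feature map of a kernel $K$. Then $\|x\|^2=K(u,u)$, and the nonzero $\lambda_i$ are the nonzero eigenvalues of the integral operator of $K$.

\subsection{One-pass SGD and Error Decomposition}\label{sec:sgd}

\begin{definition}[One-pass SGD]\label{def:sgd}
A \emph{step rule} is a measurable function $g:\cH\to[0,1]$. Given $n\ge4$ samples, with $(x_t,\xi_t)$ i.i.d., set $V_0=0$ and
\[
V_t=V_{t-1}-\eta_t\,g(x_t)\,z_t(V_{t-1}^\top z_t-y_t)^\top .
\]
We allow either of two schedules.
\begin{itemize}
\item Geometric: $\eta_t=2^{-\lfloor t/L\rfloor}$ with $L=n/\log_2n$, and the output is $\wh V=V_n$.
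\item Averaged: $\eta_t=1$, and the output is $\wh V=\frac1n\sum_{t=1}^nV_t$.
\end{itemize}
The effective sample size is $T:=\sum_{t=1}^n\eta_t$. The reducible error is $\err:=\E[\loss_R(\wh V)]-\sigma^2$, where the expectation is over $W^*$ and the samples.
\end{definition}

The averaged schedule has $T=n$, and the geometric one has $L/2\le T\le3L$. For $\gamma\in(0,1]$, we call $g\equiv\gamma$ the \emph{plain rule} and $g(x)=\min\{\gamma,1/(32\|x\|^2)\}$ the \emph{clipped rule}. The plain rule with the geometric schedule is the algorithm behind~\eqref{eq:old}. The clipped rule reads one extra number per sample, namely $\|x\|^2$.

\begin{lemma}[Error decomposition]\label{lem:decomp}
Let $\wh A$ be the output of SGD when each label $y_t$ is replaced by $x_t\in\cH$. Let $\wh N$ be the output when $y_t$ is replaced by $\xi_t$. For an independent test point $x$,
\[
\err=\E\|x-\wh A^\top z\|^2+\E\|\wh N^\top z\|^2 .
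\]
\end{lemma}
\begin{proof}
The output is $\wh V=\sum_tv_ty_t^\top$, where the vectors $v_t\in\R^m$ do not depend on the labels. Hence $\wh V=\wh AW^*+\wh N$ and
\[
y-\wh V^\top z=W^{*\top}(x-\wh A^\top z)-\wh N^\top z+\xi .
\]
Given all the features, the three terms are orthogonal in mean square. Now use $\E[W^*W^{*\top}]=I$.
\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{sec:main_multi} gives the error bounds and the scaling law. Section~\ref{sec:main_exp} describes the possible exponents. Section~\ref{sec:main_kernel} turns to kernels.

\subsection{Scaling Law for Multiple Regression}\label{sec:main_multi}

\begin{definition}[Learning curve and effective time]\label{def:psi}
Let $S:=\E[g(x)xx^\top]$ have eigenvalues $s_1\ge s_2\ge\cdots$, and let $k:=\lfloor m/16\rfloor$. Define
\[
\Psi(t):=\tr[G(I+tS)^{-1}],\qquad \kappa_m:=s_{k+1}+\frac1m\sum_{i>k}s_i,\qquad \tau:=\min\{T,1/\kappa_m\}.
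\]
\end{definition}

\begin{assumption}[Stable step rule]\label{ass:stable}
$\E[g(x)^2\|x\|^2xx^\top]\preceq S/32$.
\end{assumption}

The clipped rule satisfies this for every feature distribution.

\begin{assumption}[Noise level]\label{ass:noise}
$\E[g(x)^2\|\xi\|^2xx^\top]\preceq\nu S$ for some $\nu\ge0$.
\end{assumption}

For the clipped rule, this holds with $\nu=2\bar\sigma^2$ whenever $\E[\|\xi\|^2\mid x]\le\bar\sigma^2(1+\|x\|^2)$. Noiseless labels are allowed.

\begin{assumption}[Wide model or regular spectrum]\label{ass:regime}
At least one of the following holds.
\begin{itemize}
\item[(A)] $T\le\min\{1/\kappa_m,e^{m/32}\}$.
\item[(B)] $s_i\le Ds_{2i}$ for all $i\le9m$, where $D\ge1$ is a constant.
\end{itemize}
\end{assumption}

Case (A) holds for every distribution once $m$ is large enough. Case (B) puts no relation between $m$ and $n$. Proposition~\ref{prop:counter} shows that Assumption~\ref{ass:regime} cannot be deleted.

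\begin{theorem}[Generalization error bounds]\label{thm:bounds}
If the following conditions hold:
\begin{itemize}
\item Assumptions~\ref{ass:stable}, \ref{ass:noise} and~\ref{ass:regime} are satisfied.
\item $m\ge m_0$, and $\theta\ge1$ is fixed.
\end{itemize}
Then, with probability at least $1-e^{-cm}$ over $R$:
\begin{itemize}
\item Part 1. $\err\le C(\Psi(\tau)+\nu\Psi(T))$.
\item Part 2. $\err\ge\Psi(\theta\tau)-C\Psi(\tau)/\theta$.
\end{itemize}
The constants $m_0,c,C$ are absolute in case (A) and depend only on $D$ in case (B).
\end{theorem}
\begin{proof}
Part 1 is Lemma~\ref{lem:upper}. Part 2 is Lemma~\ref{lem:lower}.
\end{proof}

The two bounds match whenever $\Psi$ decays like a power with exponent below one.

\begin{theorem}[Scaling law]\label{thm:main}
If the following conditions hold:
\begin{itemize}
\item Assumptions~\ref{ass:stable} and~\ref{ass:noise} are satisfied, with $\nu=O(1)$.
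\item For some $\gamma>0$, $\alpha>1$ and $\beta\in(0,1)$, we have $s_i=\Theta(\gamma i^{-\alpha})$ for $i\ge1$ and $\Psi(t)=\Theta((1+\gamma t)^{-\beta})$ for $t\ge0$.
\item $m\ge m_0$ and $\gamma T\ge1$.
\end{itemize}
Then, with high probability,
\[
\E[\loss_R(\wh V)]=\sigma^2+\Theta(m^{-\alpha\beta})+\Theta((\gamma T)^{-\beta}).
\]
All constants depend only on $\alpha$, $\beta$ and the constants in the conditions.
\end{theorem}
\begin{proof}
Case (B) holds and $\kappa_m=\Theta(\gamma m^{-\alpha})$. Hence $\Psi(\tau)=\Theta(m^{-\alpha\beta}+(\gamma T)^{-\beta})$. Since $\Psi(T)\le\Psi(\tau)$, Part 1 of Theorem~\ref{thm:bounds} gives $\err=O(\Psi(\tau))$. Part 2 gives $\err\ge(c\theta^{-\beta}-C/\theta)\Psi(\tau)$. The factor is positive for a large constant $\theta$, because $\beta<1$.
\end{proof}

\subsection{Possible Exponents and Optimality}\label{sec:main_exp}

Fix a distribution, a step rule and a schedule. For $\mu,\beta>0$, we say that the \emph{$(\mu,\beta)$ law} holds if there are $c,C,m_0$ such that, for all $m\ge m_0$ and $n\ge4$,
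\[
\Pr_R\big[c(m^{-\mu}+T^{-\beta})\le\err\le C(m^{-\mu}+T^{-\beta})\big]\ge1/2 .
\]
The next theorem assumes nothing about the spectrum of $S$.

\begin{theorem}[All scaling exponents]\label{thm:exponents}
Let $\lambda_i=\Theta(i^{-a})$ with $a>1$, and let Assumptions~\ref{ass:stable} and~\ref{ass:noise} hold.
\begin{itemize}
\item Part 1. If the $(\mu,\beta)$ law holds, then $\Psi(t)=\Theta((1+t)^{-\beta})$ and $a\beta\le\mu\le a-1$.
\item Part 2. The Gaussian law $(a-1,(a-1)/a)$ holds if and only if $\Psi(t)=O(t^{-(a-1)/a})$.
\item Part 3. Whenever $0<a\beta\le\mu\le a-1$, some feature distribution with covariance $G$ obeys the $(\mu,\beta)$ law under the clipped rule with $\gamma=1$.
\end{itemize}
The laws obtained in Parts 2 and 3 hold with high probability.
\end{theorem}

The curve of the clipped rule is also a lower bound for other methods.

\begin{theorem}[Optimality for each feature distribution]\label{thm:optimal}
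Fix any feature distribution with $\tr[G]<\infty$, and let $\Psi$ be the curve of the clipped rule with $\gamma=1$.
\begin{itemize}
\item Part 1. The curve of every stable step rule is at least $\Psi/4$.
\item Part 2. There are a prior and a noise as in Definition~\ref{def:model}, with $\nu=1$, for which every predictor computed from $n$ unsketched samples has expected loss at least $\sigma^2+\Psi(n)$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:bounds}, this shows that the minimax reducible error over such priors and over noises with $\nu\le1$ is $\Theta(\Psi(n))$, with absolute constants. Averaged clipped SGD attains it in case (A). Both theorems are proved in Section~\ref{sec:exp}.

\subsection{Scaling Law for Kernel Regression}\label{sec:main_kernel}

\begin{corollary}[Scaling law for kernel regression]\label{cor:kernel}
Let $x=\phi(u)$ have $\lambda_i=\Theta(i^{-a})$ with $a>1$, and let $\E[\|\xi\|^2xx^\top]\preceq\bar\sigma^2G$. Suppose that one of the following holds.
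\begin{itemize}
\item[(i)] $\E[K(u,u)xx^\top]\preceq K_0G$, and we use the plain rule with $\gamma\le1/(32K_0)$.
\item[(ii)] For some $\delta>0$ and all $v\in\cH$, $\Pr[\langle v,x\rangle^2\ge\delta\,v^\top Gv]\ge\delta$, and we use the clipped rule with $\gamma\le\delta/(64\tr[G])$.
\end{itemize}
Then for $m\ge m_0$ and $\gamma T\ge1$, with high probability,
\[
\E[\loss_R(\wh V)]=\sigma^2+\Theta(m^{-(a-1)})+\Theta((\gamma T)^{-(a-1)/a}).
\]
The constants do not depend on $m$, $n$, $p$ or $\gamma$.
\end{corollary}
\begin{proof}
In case (i), $S=\gamma G$ and the rule is stable. In case (ii), Markov's inequality gives $g(x)=\gamma$ outside an event of probability at most $\delta/2$, so $\gamma\delta^2G/2\preceq S\preceq\gamma G$. In both cases $\nu=O(\gamma\bar\sigma^2)$, $s_i=\Theta(\gamma i^{-a})$, and
\[
\Psi(t)=\Theta\Big(\sum_i\frac{\lambda_i}{1+\gamma t\lambda_i}\Big)=\Theta((1+\gamma t)^{-(a-1)/a}).
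\]
Apply Theorem~\ref{thm:main}.
\end{proof}

Case (i) covers every bounded kernel, with $K_0=\sup_uK(u,u)$. It covers Gaussian features with $K_0=3\tr[G]$. The noise condition is the one in~\cite[Assumption 7.1]{cgl25}, so the corollary contains~\eqref{eq:old}.

\paragraph{A sparse example.}
Let $\alpha\ge a>1$. Take independent symmetric coordinates with $|x_i|=i^{(\alpha-a)/2}$ with probability $i^{-\alpha}$, and $x_i=0$ otherwise. Use the clipped rule with $\gamma=1$. By symmetry $S$ is diagonal, and $S_{ii}\le i^{-\alpha}/32$. The event $\sum_{j\ne i}x_j^2\le2\tr[G]$ is independent of $x_i$ and has probability at least $1/2$, so $S_{ii}\ge ci^{-\alpha}$. Thus $\Psi(t)=\Theta((1+t)^{-(a-1)/\alpha})$, and Theorem~\ref{thm:main} gives
\[
\err=\Theta(m^{-(a-1)}+T^{-(a-1)/\alpha}).
\]
These are the exponents found in~\cite{sw26} for noiseless least squares. One pass of clipped SGD attains them, also with noisy labels.

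\section{Approximation Error Bounds}\label{sec:approx}

Section~\ref{sec:sk_cov} studies the sketched covariance, and Section~\ref{sec:comp} builds a good sketched predictor.

In Sections~\ref{sec:approx}--\ref{sec:excess}, the conditions of Theorem~\ref{thm:bounds} are in force. We work in an eigenbasis of $S$ and split $R=[R_1,R_2]$ and $S=\diag(S_1,S_2)$, where $S_1$ holds the $k$ largest eigenvalues. Let $P$ be the projection onto the second block. We abbreviate $g=g(x)$ and put
\[
z':=RPx,\qquad H:=\E[gzz^\top]=RSR^\top,\qquad H_T:=H+I/T,\qquad H_\tau:=H+I/\tau .
\]
Multiplying Assumptions~\ref{ass:stable} and~\ref{ass:noise} by $R$ and $R^\top$ gives, almost surely,
\begin{align}\label{eq:sk_ass}
\E[g^2\|x\|^2zz^\top]\preceq H/32,\qquad \E[g^2\|\xi\|^2zz^\top]\preceq\nu H .
\end{align}

\subsection{The Sketched Covariance}\label{sec:sk_cov}

\begin{lemma}[Sketched covariance]\label{lem:H}
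We have $\tau\tr[S]\le e^{m/32}$. Moreover, with high probability:
\begin{itemize}
\item Part 1. $H\preceq I$.
\item Part 2. $\|R_2S_2R_2^\top\|\le C\kappa_m$.
\item Part 3. $H_\tau\preceq CH_T$.
\end{itemize}
\end{lemma}
\begin{proof}
Assumption~\ref{ass:stable} gives $\tr[S]^2\le\E[g^2\|x\|^4]\le\tr[S]/32$, so $\tr[S]\le1/32$. This proves the first claim in case (A). In case (B), $s_1\le D^{1+\log_2m}s_{k+1}$. Hence $\tr[S]\le(kD^{1+\log_2m}+m)\kappa_m$, and the claim follows for $m\ge m_0$.

{\bf Parts 1 and 2.} Apply Part 1 of Lemma~\ref{lem:gauss} to $S^{1/2}$, and Part 4 to $PS^{1/2}$.

{\bf Part 3.} In case (A), $\tau=T$. In case (B), we have $9m\le2^8(k+1)$, so $s_{k+1}\le D^8s_{9m}$. Parts 3 and 4 of Lemma~\ref{lem:gauss} give
\[
\lambda_{\min}(H)\ge s_{9m},\qquad \sqrt{\lambda_{\min}(H)}\ge\sqrt{\tr[S_2]/m}-C\sqrt{s_{k+1}} .
\]
Together these imply $\kappa_mI\preceq CH$. Finally, $1/\tau\le1/T+\kappa_m$.
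\end{proof}

The next lemma lets us pass from $H$ to $S$ without any relation between $S$ and $G$.

\begin{lemma}[Removing the sketch]\label{lem:transfer}
Fix $t>0$ and a Hilbert--Schmidt operator $X$. With high probability,
\[
\|(I+tH)^{-1/2}RX\|_F^2\le2\|(I+tS)^{-1/2}X\|_F^2 .
\]
For $X=G^{1/2}$, this reads $\tr[RGR^\top(I+tH)^{-1}]\le2\Psi(t)$.
\end{lemma}
\begin{proof}
Let $X_1:=(I+tS)^{-1}X$, $X_2:=(tS)^{1/2}X_1$ and $M:=[I,\ R(tS)^{1/2}]$. Then
\[
RX=M\begin{bmatrix}RX_1\\X_2\end{bmatrix},\qquad MM^\top=I+tH .
\]
Therefore
\[
\|(I+tH)^{-1/2}RX\|_F^2\le\|RX_1\|_F^2+\|X_2\|_F^2\le2(\|X_1\|_F^2+\|X_2\|_F^2)=2\|(I+tS)^{-1/2}X\|_F^2,
\]
where the first step uses $\|(MM^\top)^{-1/2}M\|=1$, the second uses Part 1 of Lemma~\ref{lem:gauss}, and the third uses the definitions of $X_1$ and $X_2$.
\end{proof}

\subsection{Upper Bound of Approximation Error}\label{sec:comp}

We compare SGD with the predictor that inverts the sketch on the first $k$ coordinates. Its residual can be bounded at each input separately.

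\begin{lemma}[Approximation error]\label{lem:approx}
Let $U:=[R_1(R_1^\top R_1)^{-1},\ 0]$, $\rho:=x-U^\top z$ and $\Gamma:=\E[gz\rho^\top]$. With high probability:
\begin{itemize}
\item Part 1. $\|U\|\le2$ and $\|\rho\|^2\le4\|z'\|^2+\|Px\|^2$.
\item Part 2. $\E\|\rho\|^2\le18\Psi(\tau)$.
\item Part 3. $\Gamma\Gamma^\top\preceq CH/\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Part 1.} Part 3 of Lemma~\ref{lem:gauss} gives $\|U\|\le2$. We have $\rho=Px-U^\top z'$, and these two vectors lie in different blocks.

{\bf Part 2.} We have
\[
\E\|\rho\|^2\le4\|RPG^{1/2}\|_F^2+\tr[GP]\le9\tr[GP]\le18\Psi(\tau),
\]
where the first step uses Part 1, the second uses Part 1 of Lemma~\ref{lem:gauss}, and the third uses $P\preceq2(I+\tau S)^{-1}$, which holds because $\tau s_{k+1}\le1$.

{\bf Part 3.} The norm of a positive semidefinite block operator is at most the sum of the norms of its diagonal blocks. By Part 2 of Lemma~\ref{lem:H},
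\[
\|\E[g\rho\rho^\top]\|\le4\|R_2S_2R_2^\top\|+s_{k+1}\le C\kappa_m\le C/\tau .
\]
For a unit vector $w$, Cauchy--Schwarz now gives $(v^\top\Gamma w)^2\le(C/\tau)\,v^\top Hv$.
\end{proof}

\section{Bias Error Bounds}\label{sec:bias}

Section~\ref{sec:filter} describes how SGD acts on each eigenvalue of $H$. Section~\ref{sec:bias_lower} proves the lower bound.

\subsection{The Filters of SGD}\label{sec:filter}

For $\lambda\in[0,1]$ and $1\le t\le\ell\le n$, define
\[
f_\ell(\lambda):=\prod_{j\le\ell}(1-\eta_j\lambda),\qquad h_{t,\ell}(\lambda):=\eta_t\prod_{t<j\le\ell}(1-\eta_j\lambda),\qquad \psi_\ell:=\sum_{t\le\ell}h_{t,\ell},
\]
and set $h_{t,\ell}=0$ for $t>\ell$. Let $f,h_t,\psi$ be the corresponding functions for the output. That is, take $\ell=n$ for the geometric schedule, and average over $\ell=1,\dots,n$ for the averaged schedule.

\begin{lemma}[Filter bounds]\label{lem:filter}
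For $\lambda\in[0,1]$:
\begin{itemize}
\item Part 1. $f_\ell,h_{t,\ell}\in[0,1]$, $\psi_\ell\le T$ and $\lambda\psi_\ell=1-f_\ell$. Hence $(\lambda+1/T)\psi_\ell\le2$. The same holds for $f,h_t,\psi$.
\item Part 2. $f$ and every $h_t$ are at most $13/(1+T\lambda)$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Part 1.} We have $h_{t,\ell}\le\eta_t\le1$, and the sum $\sum_t\lambda h_{t,\ell}$ telescopes.

{\bf Part 2.} It suffices to bound $T\lambda f$ and $T\lambda h_t$ by $12$. For the averaged schedule, both are at most $\lambda\sum_{j\ge0}(1-\lambda)^j\le1$.

For the geometric schedule, $T\lambda f\le T\lambda e^{-T\lambda}\le1$. If $t\le n-L$, the next $\lfloor L\rfloor\ge L/2$ steps satisfy $\eta_j\ge\eta_t/2$, so $\lambda h_t\le\lambda\eta_te^{-\lambda\eta_tL/4}\le4/L$. If $t>n-L$, then $\lambda h_t\le\eta_t\le2^{2-n/L}=4/n\le4/L$. Finally, $T\le3L$.
\end{proof}

\subsection{Lower Bound of the Bias Term}\label{sec:bias_lower}

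\begin{lemma}[Lower bound]\label{lem:lower}
For fixed $\theta\ge1$, with high probability, $\err\ge\Psi(\theta\tau)-C\Psi(\tau)/\theta$.
\end{lemma}
\begin{proof}
With labels $x_t$, the iterates satisfy $\E V_t=(I-\eta_tH)\E V_{t-1}+\eta_tRS$. Hence $\E\wh A=\psi(H)RS$. Put $e(x):=x-(\psi(H)RS)^\top z$. Lemma~\ref{lem:decomp} and Jensen's inequality give
\begin{align}\label{eq:bias}
\err\ge\E\|e(x)\|^2 .
\end{align}
Let $Q:=(I+\theta\tau S)^{-1}$. Then
\begin{align*}
\E\|e(x)\|^2&\ge2\E\langle e(x),Qx\rangle-\E\|Qx\|^2\\
&=2\tr[GQ]-\tr[GQ^2]-2\E[z^\top\psi(H)RSQx]\\
&\ge\Psi(\theta\tau)-2\E[z^\top\psi(H)RSQx],
\end{align*}
where the first step expands $\|e(x)-Qx\|^2\ge0$, the second uses the definition of $e$, and the third uses $Q^2\preceq Q$.

Lemmas~\ref{lem:H} and~\ref{lem:filter} give $0\preceq\psi(H)\preceq2H_T^{-1}\preceq C\tau(I+\tau H)^{-1}$. Therefore
\begin{align*}
|\E[z^\top\psi(H)RSQx]|&\le C\tau\,\|(I+\tau H)^{-1/2}RG^{1/2}\|_F\,\|(I+\tau H)^{-1/2}RSQG^{1/2}\|_F\\
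&\le C\tau\,\Psi(\tau)^{1/2}\,\|(I+\tau S)^{-1/2}SQG^{1/2}\|_F\\
&\le C\Psi(\tau)/\theta,
\end{align*}
where the first step is Cauchy--Schwarz, the second applies Lemma~\ref{lem:transfer} twice, and the third uses that $SQ$ commutes with $S$ and has norm at most $1/(\theta\tau)$.
\end{proof}

\section{Excess Error}\label{sec:excess}

Section~\ref{sec:sk_stab} shows that stability survives sketching. Section~\ref{sec:cov} bounds the second moment of the SGD error. Section~\ref{sec:upper} proves the upper bound.

\subsection{Stability under Sketched Features}\label{sec:sk_stab}

The sketch is not a bounded operator, so $z$ can be unbounded even when $x$ is bounded. We show that the inputs it stretches have negligible total weight.

\begin{lemma}[Sketched stability]\label{lem:stab}
With high probability,
\[
\E[g^2\|z\|^2zz^\top]\preceq H_T/8,\qquad \E[g^2\|z'\|^2zz^\top]\preceq H_T/8 .
\]
\end{lemma}
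\begin{proof}
Let $J:=(\|z\|^2-2\|x\|^2)_++(\|z'\|^2-2\|x\|^2)_+$ and $\epsilon:=\E[g^2J\|z\|^2]$. Both $\|z\|^2$ and $\|z'\|^2$ are at most $2\|x\|^2+J$. By Eq.~\eqref{eq:sk_ass}, both expectations in the lemma are at most $H/16+\epsilon I$. Next,
\[
\E_R\epsilon\le\E\big[g^2\E_R[2\|x\|^2J+J^2]\big]\le Ce^{-m/8}\E[g^2\|x\|^4]\le Ce^{-m/8}\tr[S],
\]
where the first step uses Fubini's theorem, the second applies Part 2 of Lemma~\ref{lem:gauss} to $x$ and $Px$, and the third uses Assumption~\ref{ass:stable}. By Markov's inequality, $\epsilon\le e^{-m/16}\tr[S]$ with high probability. Lemma~\ref{lem:H} then gives $\epsilon I\preceq e^{-m/32}H_\tau\preceq H_T/16$ for $m\ge m_0$.
\end{proof}

\subsection{Second Moment of the SGD Error}\label{sec:cov}

\begin{lemma}[Semidefinite bound]\label{lem:cov}
Fix $R$ and a matrix $U$ with $m$ rows. Run SGD on the labels $U^\top z_t+\rho_t$, where $(x_t,\rho_t)$ are i.i.d.\ and $\E\|\rho\|^2<\infty$. Let $\Gamma:=\E[gz\rho^\top]$. If the following conditions hold for some $B\ge0$:
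\begin{itemize}
\item $H\preceq I$ and $\E[g^2\|z\|^2zz^\top]\preceq H_T/8$.
\item $UU^\top\preceq BI$, $T\,\Gamma\Gamma^\top\preceq BH$ and $\E[g^2\|\rho\|^2zz^\top]\preceq BH_T$.
\end{itemize}
Then the output $\wh V$ satisfies $\E[(\wh V-U)(\wh V-U)^\top]\preceq200B(I+TH)^{-1}$.
\end{lemma}
\begin{proof}
Let $\Delta_t:=V_t-U$. Let $\zeta_t$ be $g(x_t)z_t(\rho_t-\Delta_{t-1}^\top z_t)^\top$ minus its mean given the past. That mean is $\Gamma-H\Delta_{t-1}$. Thus $\Delta_t=(I-\eta_tH)\Delta_{t-1}+\eta_t\Gamma+\eta_t\zeta_t$, and
\begin{align}\label{eq:unroll}
\Delta_\ell=-f_\ell(H)U+\psi_\ell(H)\Gamma+\sum_{t\le\ell}h_{t,\ell}(H)\zeta_t .
\end{align}
By the conditions and induction on $t$, all second moments are finite. Put $b:=\max_{0\le\ell\le n}\|\E[\Delta_\ell\Delta_\ell^\top]\|$. We have
\begin{align}\label{eq:zeta}
\E[\zeta_t\zeta_t^\top]\preceq\E[g(x_t)^2\|\rho_t-\Delta_{t-1}^\top z_t\|^2z_tz_t^\top]\preceq2\E[g^2(\|\rho\|^2+b\|z\|^2)zz^\top]\preceq(2B+b/4)H_T,
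\end{align}
where the first step drops the centering, the second uses the independence of $\Delta_{t-1}$ and $x_t$, and the third uses the conditions.

The $\zeta_t$ are martingale differences, so all cross terms involving them vanish. Eqs.~\eqref{eq:unroll} and~\eqref{eq:zeta} give
\begin{align}\label{eq:second}
\E[\Delta_\ell\Delta_\ell^\top]\preceq2Bf_\ell(H)^2+\frac{2B}TH\psi_\ell(H)^2+(2B+b/4)H_T\sum_th_{t,\ell}(H)^2 .
\end{align}
By Part 1 of Lemma~\ref{lem:filter}, the right side has norm at most $2B+2B+2(2B+b/4)$. Since also $\|\Delta_0\Delta_0^\top\|\le B$, we obtain $b\le8B+b/2$, that is, $b\le16B$.

Eqs.~\eqref{eq:unroll} and~\eqref{eq:second} also hold for $\wh V-U$, with the filters $f,h_t,\psi$. Lemma~\ref{lem:filter} gives
\[
f^2\le\frac{13}{1+T\lambda},\qquad \frac{\lambda\psi^2}T\le\frac\psi T\le\frac2{1+T\lambda},\qquad \Big(\lambda+\frac1T\Big)\sum_th_t^2\le2\max_th_t\le\frac{26}{1+T\lambda}.
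\]
The total coefficient is at most $26B+4B+6B\cdot26\le200B$.
\end{proof}

\subsection{Excess Error for Multiple Regression}\label{sec:upper}

\begin{lemma}[Upper bound]\label{lem:upper}
With high probability, $\err\le C(\Psi(\tau)+\nu\Psi(T))$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:H} and~\ref{lem:stab} give the first condition of Lemma~\ref{lem:cov}. We bound the two terms of Lemma~\ref{lem:decomp}.

{\bf Noise.} Take $U=0$ and $\rho=\xi$, so that $\Gamma=0$. By Eq.~\eqref{eq:sk_ass}, Lemma~\ref{lem:cov} applies with $B=\nu$. With Lemma~\ref{lem:transfer}, it gives
\[
\E\|\wh N^\top z\|^2\le200\nu\tr[RGR^\top(I+TH)^{-1}]\le400\nu\Psi(T).
\]

{\bf Signal.} Take $U$ and $\rho$ from Lemma~\ref{lem:approx}. Part 1 of that lemma, Lemma~\ref{lem:stab} and Eq.~\eqref{eq:sk_ass} give $\E[g^2\|\rho\|^2zz^\top]\preceq H_T$. Since $T\ge\tau$, Parts 1 and 3 of Lemma~\ref{lem:approx} show that Lemma~\ref{lem:cov} applies with $B=CT/\tau$. Using Part 3 of Lemma~\ref{lem:H},
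\[
\E[(\wh A-U)(\wh A-U)^\top]\preceq(C/\tau)H_T^{-1}\preceq C(I+\tau H)^{-1}.
\]
Since $x-\wh A^\top z=\rho-(\wh A-U)^\top z$, we get
\[
\E\|x-\wh A^\top z\|^2\le2\E\|\rho\|^2+C\tr[RGR^\top(I+\tau H)^{-1}]\le C\Psi(\tau),
\]
where the last step uses Part 2 of Lemma~\ref{lem:approx} and Lemma~\ref{lem:transfer}.
\end{proof}

\section{Scaling Exponents and Optimality}\label{sec:exp}

Section~\ref{sec:exp_proof} proves Theorem~\ref{thm:exponents}, and Section~\ref{sec:opt_proof} proves Theorem~\ref{thm:optimal}. Section~\ref{sec:counter} shows what can happen without Assumption~\ref{ass:regime}.

\subsection{Possible Exponents}\label{sec:exp_proof}

\begin{lemma}[Prescribing the clipped covariance]\label{lem:onehot}
Let $G=\diag(\lambda_i)$, $0<\wt s_i\le\lambda_i$ and $\sum_i\wt s_i\le1/32$. Some feature distribution has covariance $G$ and, under the clipped rule with $\gamma=1$, has $S=\diag(\wt s_i)$.
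\end{lemma}
\begin{proof}
With probability $32\wt s_i$, let $x$ be the $i$-th basis vector times $\pm\sqrt{\lambda_i/(32\wt s_i)}$, with a random sign. Otherwise let $x=0$. On the $i$-th event, $g(x)=\wt s_i/\lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
Constants here may depend on the distribution and the rule. Since $S\preceq G$,
\begin{align}\label{eq:apriori}
s_i\le\lambda_i,\qquad \kappa_m\le Cm^{-a},\qquad \Psi(t)\ge\tr[G(I+tG)^{-1}]\ge c(1+t)^{-(a-1)/a}.
\end{align}

{\bf Part 1.} Fix $n$ and $\theta$. For large $m$, case (A) holds, $m^{-\mu}\le T^{-\beta}$, and the event of Theorem~\ref{thm:bounds} meets the event in the $(\mu,\beta)$ law. So for $t=T$,
\begin{align}\label{eq:rec}
\Psi(t)\ge ct^{-\beta},\qquad \Psi(\theta t)\le C\Psi(t)/\theta+Ct^{-\beta},
\end{align}
with constants independent of $n$ and $\theta$. The function $\Psi(t)$ is nonincreasing and $t\Psi(t)$ is nondecreasing. Every large $t$ lies in $[T,CT]$ for some $n$. Hence Eq.~\eqref{eq:rec} holds for all large real $t$, after changing the constants.

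Let $0<\beta'\le\beta$ with $\beta'<1$, and put $F(t):=t^{\beta'}\Psi(t)$. Eq.~\eqref{eq:rec} gives
\[
F(\theta t)\le C\theta^{\beta'-1}F(t)+C\theta^{\beta'}.
\]
Choose $\theta>1$ with $C\theta^{\beta'-1}\le1/2$. Iterating shows that $F$ is bounded. By Eq.~\eqref{eq:apriori}, every such $\beta'$ is at most $(a-1)/a$. So $\beta\le(a-1)/a$, and we may take $\beta'=\beta$. This proves $\Psi(t)=\Theta((1+t)^{-\beta})$.

Now take $m=\lceil C_1T^{1/a}\rceil$ with $C_1$ large. By Eq.~\eqref{eq:apriori}, case (A) holds for large $n$. So for some $R$ we have $cm^{-\mu}\le\err\le C\Psi(T)\le CT^{-\beta}$, which forces $\mu\ge a\beta$.

Finally, $\wh A^\top z$ lies in a subspace of dimension at most $m$ that is independent of the test point. By Lemma~\ref{lem:decomp}, $\err\ge\sum_{i>m}\lambda_i\ge cm^{1-a}$. Letting $n\to\infty$ in the law gives $\mu\le a-1$.

{\bf Part 2.} Necessity follows from Part 1. Conversely, suppose that $\Psi(t)\le Ct^{-(a-1)/a}$. Let $P_i$ be the projection onto the orthogonal complement of the top $i-1$ eigenvectors of $S$. Ky Fan's inequality gives $\tr[GP_i]\ge\sum_{j\ge i}\lambda_j$. Hence
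\[
\frac{ci^{1-a}}{1+ts_i}\le\frac{\tr[GP_i]}{1+ts_i}\le\Psi(t)\le Ct^{-(a-1)/a}.
\]
Taking $t=(C_2i)^a$ with $C_2$ large forces $ts_i\ge1$. With Eq.~\eqref{eq:apriori}, we get $s_i=\Theta(i^{-a})$ and $\Psi(t)=\Theta((1+t)^{-(a-1)/a})$. Apply Theorem~\ref{thm:main} with $\gamma=1$.

{\bf Part 3.} Let $\alpha:=\mu/\beta$. Then $a\le\alpha\le a/\beta$ and $\beta\le(a-1)/\alpha<1$. For a small constant $c_0$, apply Lemma~\ref{lem:onehot} with
\[
\wt s_i:=\begin{cases}c_0i^{-a/\beta}&\text{if $i$ is a power of two},\\ c_0i^{-\alpha}&\text{otherwise}.\end{cases}
\]
At least $i$ integers in $[1,4i]$ are not powers of two, so $c_0(4i)^{-\alpha}\le s_i\le c_0i^{-\alpha}$. In $\Psi(t)=\sum_i\lambda_i/(1+t\wt s_i)$, the powers of two contribute
\[
\Theta\Big(\sum_{j\ge0}\frac{2^{-ja}}{1+t2^{-ja/\beta}}\Big)=\Theta((1+t)^{-\beta}),
\]
because the terms decay geometrically on both sides of $2^{ja/\beta}\approx1+t$. The other indices contribute $O((1+t)^{-(a-1)/\alpha})$, which is $O((1+t)^{-\beta})$. Theorem~\ref{thm:main} gives the $(\alpha\beta,\beta)=(\mu,\beta)$ law.
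\end{proof}

\subsection{Optimality of the Clipped Rule}\label{sec:opt_proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $g$ and $S$ belong to the clipped rule.

{\bf Part 1.} Let $g'$ be a stable rule, with weighted covariance $S'$. If $g'\|x\|^2\le1/16$, then $g'\le2g$. Otherwise $g'\le16g'^2\|x\|^2$. Hence $S'\preceq2S+S'/2$, so $S'\preceq4S$ and $(I+tS')^{-1}\succeq(I+tS)^{-1}/4$.

{\bf Part 2.} Let $W^*$ have i.i.d.\ $\N(0,1/p)$ entries, and let $\xi\mid x\sim\N(0,I_p/(pg(x)))$. Then $\sigma^2\le1+32\tr[G]$ and $\nu=1$. Given the samples, each column of $W^*$ is Gaussian with covariance $p^{-1}(I+\sum_tg(x_t)x_tx_t^\top)^{-1}$. The posterior mean minimizes the expected squared error. So every predictor has reducible error at least
\[
\E\tr\Big[G\Big(I+\sum_{t=1}^ng(x_t)x_tx_t^\top\Big)^{-1}\Big]\ge\tr[G(I+nS)^{-1}]=\Psi(n),
\]
by Jensen's inequality and the operator convexity of the inverse.
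\end{proof}

\subsection{Failure without a Regular Spectrum}\label{sec:counter}

If $S$ has very large gaps, long training inverts a square Gaussian matrix. This is the mechanism behind the double descent peak~\cite{bhx20}. Here it can occur at every width.

\begin{proposition}[The error can grow with the model size]\label{prop:counter}
Let $\lambda_i=\Theta(i^{-a})$ with $1<a<2$. Some feature distribution with covariance $G$ has the following property under the clipped rule with $\gamma=1$ and noiseless labels. For each $m\ge m_0$, with probability at least $1/2$ over $R$,
\[
\liminf_{n\to\infty}\err\ge cm^{2-a}.
\]
Since $\Psi\le\tr[G]$, Part 1 of Theorem~\ref{thm:bounds} fails without Assumption~\ref{ass:regime}.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:onehot}. In this proof, split $R$, $S$ and $G$ after coordinate $m$, so that $R_1$ is square. With high probability $0\prec H\preceq I$. Lemma~\ref{lem:filter} then gives $\psi(H)\to H^{-1}$ as $n\to\infty$. By Eq.~\eqref{eq:bias},
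\[
\liminf_{n\to\infty}\err\ge Z(S_2):=\E\|x-(H^{-1}RS)^\top z\|^2 .
\]
If $S_2=0$, then $H^{-1}RS=[R_1^{-\top},0]$. So, with high probability,
\[
Z(0)\ge\|R_1^{-1}R_2G_2^{1/2}\|_F^2\ge\lambda_{10m}\|R_1^{-1}\|_F^2,
\]
where the second step uses Part 3 of Lemma~\ref{lem:gauss}.

Let $d_i$ be the distance from column $i$ of $R_1$ to the span of its other columns. Then $\E_Rd_i^2=1/m$, so $\sum_id_i^2\le4$ with probability at least $3/4$. On this event, Cauchy--Schwarz gives $\|R_1^{-1}\|_F^2=\sum_id_i^{-2}\ge m^2/4$.

Fix $S_1\succ0$. The quantity $Z(S_2)$ is a continuous function of $R_2S_2R_2^\top$ and $R_2S_2$, whose expected Hilbert--Schmidt norms are at most $\tr[S_2]$. So there is $\epsilon_m>0$, depending on $S_1$, such that $\Pr_R[Z(S_2)\ge Z(0)/2]\ge0.9$ whenever $\tr[S_2]\le\epsilon_m$.

Choose $\wt s_1=\min\{\lambda_1,1/64\}$, and then inductively $\wt s_{m+1}=\min\{\lambda_{m+1},\wt s_m/2,\epsilon_m/2\}$. Then $\sum_i\wt s_i\le1/32$, and $\sum_{i>m}\wt s_i\le\epsilon_m$ for every $m$. A union bound finishes the proof.
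\end{proof}

\section{Conclusion}\label{sec:conclusion}

We extended the scaling law of sketched multiple and kernel regression from Gaussian features to features with a finite second moment. The curve $\Psi$ decides exactly when the Gaussian exponents persist, and they do so for all bounded kernels with a power-law spectrum. In general, the covariance only confines the exponents to the triangle $0<a\beta\le\mu\le a-1$.

Some questions remain open. We kept the isotropic prior and the Gaussian sketch of~\cite{cgl25}, and it would be useful to relax both. The exponent $\mu$ describes SGD with a fixed step rule, and we do not claim that it is optimal among all algorithms when $\mu<a-1$. Our minimax statement lets the noise variance grow with $\|x\|^2$. For unbounded features and noise of constant variance, we do not determine the best data exponent of each distribution over all estimators.

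\end{document}
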